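\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{tm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{as}{Assumption}
\newtheorem*{asp}{Assumption 4$'$}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EF}{\mathrm{E}_{\mathcal F}}
\newcommand{\CF}{\mathrm{Cov}_{\mathcal F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bh}{\bm{h}}
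\newcommand{\bz}{\bm{z}}
\newcommand{\US}{\bm{U}_{\mathrm S}}
\newcommand{\SigS}{\bm{\Sigma}_{\mathrm S}}
\newcommand{\VM}{\bm{V}_{\mathrm M}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\toP}{\stackrel{\rP}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{\bf A Short Proof of Asymptotic Normality for Quasi-Score Matching with Random Weights Matrix and Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-score matching fits a spatial autoregressive model without evaluating a determinant. Liang and Zou proved that the estimator is asymptotically normal when the weights matrix and the regressors are random, by way of a central limit theorem for linear-quadratic forms with random matrices. This paper gives short, elementary proofs of both theorems at full strength. The central limit theorem follows from local dependence and H\"older's inequality, without martingales. For the estimator, an exact identity expresses the objective function through one Gram matrix of fixed dimension. It yields root-$n$ consistency over the whole noncompact parameter space, and then the limit law, with no preliminary consistency theorem. The moment condition on the inverse of the spatial filter turns out to be needed only at the true parameter.
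\end{abstract}

\noindent{\it Keywords:} Linear-quadratic form, local dependence, random weights matrix, score matching, spatial autoregressive model.

\section{Introduction}

The spatial autoregressive (SAR) model of \citet{cliff} describes outcomes that depend on the outcomes of neighboring units. For a response $\by\in\mathbb R^n$, an $n\times p$ matrix of regressors $\bX=(x_{ij})$ and an $n\times n$ weights matrix $\bW$, it reads
\begin{equation}\label{eq:sar}
\by=\lambda_0\bW\by+\bX\bb_0+\be,
\end{equation}
where the errors $\varepsilon_1,\dots,\varepsilon_n$ have mean zero and variance $\sigma_0^2>0$. One wishes to estimate $\bt_0=(\lambda_0,\bb_0^\top,\sigma_0^2)^\top$.

The Gaussian quasi-likelihood \citep{lee} contains an $n\times n$ determinant. \citet{lz} removed it by adapting the score matching method of \citet{hyv05}. Their main result, Theorem 3, is the asymptotic normality of the resulting estimator when $\bW$ and $\bX$ are both random. It rests on their Theorems 1 and 2, a law of large numbers (LLN) and a central limit theorem (CLT) for linear-quadratic forms with random matrices. These are applied to closed forms of the gradient and the Hessian (their Lemma 11), and combined with a separate identification and consistency result (their Lemma 14). This description follows the outline in their main text; we have not consulted their supplement.

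This paper simplifies both parts of the argument. The usual route to a CLT for linear-quadratic forms is a martingale CLT \citep{kp}. Random weights have also been treated, under other conditions, by \citet{gupta} and \citet{kup}. More recently, \citet[Theorem 3.4]{jiang} proved a CLT for general functions of conditionally independent variables. They combine a martingale CLT with an LLN for the squared increments, which comes from Burkholder's inequality and a second-order dependence measure. We need none of these tools. Given $(\bX,\bW)$, the terms of a linear-quadratic form are dissociated in the sense of \citet{ms}. We can therefore use the decomposition of \citet{bkr} together with the characteristic function method of \citet{tik}. That combination is known: our identity \eqref{eq:stein} is a conditional version of the one behind Lemma 3.3 of \citet{er}. Stein-type bounds under $2+\alpha$ moments are also known, both for local dependence \citep{cs} and for nonrandom quadratic forms \citep{dung}. Our observation is that the moment conditions of \citet{lz} are just what H\"older's inequality needs in this identity.

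The larger simplification concerns the estimator. In an exponential family, the score matching objective is quadratic in the natural parameter, which makes the asymptotics easy \citep{hyv07,fl}. The Gaussian SAR family is curved, so that argument does not apply directly. We show that the objective is nevertheless exactly quadratic in $(\bt-\bt_0)/\sigma^2$, with coefficients taken from a Gram matrix that depends on $\lambda$ alone. Once this matrix is known to be uniformly positive definite, the theorem takes a few lines. We need no analysis of the concentrated objective, no entrywise formula for the Hessian, and no Taylor remainder.

Section 2 defines the estimator and derives the underlying factorization. Section 3 states the theorems, numbered as in \citet{lz}, and Section 4 concludes. Complete proofs are in the supplementary material that follows. They use only elementary inequalities, uniform integrability, L\'evy's continuity theorem, the Cram\'er--Wold device and Slutsky's lemma.

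\section{Quasi-Score Matching Estimation and a Factorization}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Put $\bS(\lambda)=\bm I_n-\lambda\bW$, $\bS_0=\bS(\lambda_0)$ and $\bG_0=\bW\bS_0^{-1}$. For $\bt=(\lambda,\bb^\top,\sigma^2)^\top$ in $\Theta=\Lambda\times\mathbb R^p\times(0,\infty)$, let
\[
\bu(\bt)=\sigma^{-2}\bS(\lambda)^\top\{\bS(\lambda)\by-\bX\bb\},\qquad \bu_0=\bu(\bt_0)=\sigma_0^{-2}\bS_0^\top\be.
\]
The quasi-score matching objective is
\begin{equation}\label{eq:obj}
D_n(\bt)=\tfrac12\|\bu(\bt)\|^2-\sigma^{-2}\tr\{\bS(\lambda)^\top\bS(\lambda)\}.
\end{equation}
For fixed $\lambda$, minimizing \eqref{eq:obj} is a least squares problem in $\bb$ followed by a quadratic problem in $\sigma^{-2}$. With $\bS=\bS(\lambda)$, the solution is
\begin{equation}\label{eq:conc}
\hat\bb(\lambda)=(\bX^\top\bS\bS^\top\bX)^{-1}\bX^\top\bS\bS^\top\bS\by,\qquad
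\hat\sigma^2(\lambda)=\frac{\|\bS^\top\{\bS\by-\bX\hat\bb(\lambda)\}\|^2}{\tr(\bS^\top\bS)}.
\end{equation}
The estimator $\hat\bt=(\hat\lambda,\hat\bb^\top,\hat\sigma^2)^\top$ is obtained by inserting \eqref{eq:conc} into \eqref{eq:obj} and minimizing over $\lambda\in\Lambda$. It is thus a global minimizer of $D_n$ on $\Theta$, and any measurable choice is allowed. We shall show that it is well defined with probability tending to one.

By \eqref{eq:sar}, $\bS(\lambda)\by-\bX\bb=\be-(\lambda-\lambda_0)\bW\by-\bX(\bb-\bb_0)$. Multiply by $\bS(\lambda)^\top$, use $\bS(\lambda)^\top\be=\sigma_0^2\bu_0-(\lambda-\lambda_0)\bW^\top\be$, and subtract $\sigma^2\bu_0$. The result is the factorization
\begin{equation}\label{eq:fact}
\bu(\bt)-\bu_0=-\bL(\lambda)\bh(\bt),\qquad \bh(\bt)=\frac{\bt-\bt_0}{\sigma^2},
\end{equation}
where $\bL(\lambda)$ is the $n\times(p+2)$ matrix
\begin{equation}\label{eq:L}
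\bL(\lambda)=\big(\bW^\top\be+\bS(\lambda)^\top\bW\by,\ \ \bS(\lambda)^\top\bX,\ \ \bu_0\big).
\end{equation}
Two features of this matrix matter. First, $\bL(\lambda)\bm e=\bu_0$ for $\bm e=(0,\dots,0,1)^\top$. Second, it is affine in $\lambda$:
\begin{equation}\label{eq:aff}
\bL(\lambda)=\bL(\lambda_0)-(\lambda-\lambda_0)(\bm R,\bm 0),\qquad \bm R=\bW^\top(\bW\by,\bX).
\end{equation}

\section{Theoretical Results}

Let $\F$ be the $\sigma$-algebra generated by $(\bX,\bW)$, and let $\EF$ and $\CF$ denote conditional expectation and covariance given $\F$. All random objects may depend on $n$, and all limit matrices are nonrandom. For a random $n\times n$ matrix $\bG=(g_{ij})$, define
\[
\tn{\bG}_s=\max\Big\{\max_i\sum_j\|g_{ij}\|_{L^s},\ \max_j\sum_i\|g_{ij}\|_{L^s}\Big\}.
\]
We abbreviate $r_1=4+\eta_1$, $r_2=2+\eta_2$ and $r_3=2+\eta_3$.

\subsection{LLN and CLT for Linear-Quadratic Forms}

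For fixed $d$, consider
\[
\bm s_n=(\be^\top\bm A_1\be,\dots,\be^\top\bm A_d\be)^\top+\bm B^\top\be,\qquad \bm B=(b_{ij})_{n\times d}.
\]
Taken together, the following conditions are those of \citet{lz}.

\medskip
\textbf{(C1)} $\EF\varepsilon_i=0$ for every $i$.

\textbf{(C2)} The errors $\varepsilon_1,\dots,\varepsilon_n$ are conditionally independent given $\F$.

\textbf{(C3)} The $\bm A_j$ are symmetric, and $\bm A_1,\dots,\bm A_d,\bm B$ are $\F$-measurable.

\textbf{(C4)} For some $\eta_1>0$, $\eta_2\ge 8/\eta_1$ and $\eta_3\ge4/(2+\eta_1)$, the quantities $\max_i\|\varepsilon_i\|_{L^{r_1}}$, $\max_j\tn{\bm A_j}_{r_2}$ and $n^{-1}\sum_{i,j}\E|b_{ij}|^{r_3}$ are bounded in $n$.

\textbf{(C5)} The inequalities for $\eta_2$ and $\eta_3$ in (C4) are strict.

\medskip\noindent
The inequalities for $\eta_2$ and $\eta_3$ are equivalent to
\begin{equation}\label{eq:exp}
\frac1{r_2}+\frac2{r_1}\le\frac12,\qquad \frac1{r_3}+\frac1{r_1}\le\frac12 .
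\end{equation}
So (C4) places each term of $\bm s_n$ in $L^2$, and (C5) places it in $L^q$ for some $q>2$.

\begin{tm}[LLN]\label{tm:lln}
Under (C1)--(C4), $\bm s_n-\EF\bm s_n=O_\rP(n^{1/2})$.
\end{tm}

\begin{tm}[CLT]\label{tm:clt}
Under (C1)--(C5), if $n^{-1}\CF(\bm s_n)\toP\bm\Sigma$, then
\[
n^{-1/2}(\bm s_n-\EF\bm s_n)\tod N(\bm 0,\bm\Sigma).
\]
\end{tm}

The matrix $\bm\Sigma$ may be singular. The explicit formula for $\CF(\bm s_n)$ in Theorem 1(i) of \citet{lz} is not needed in any proof below.

\subsection{Asymptotic Normality of the Quasi-Score Matching Estimator}

\begin{as}\label{as:1}
The errors satisfy (C1), (C2), $\EF\varepsilon_i^2=\sigma_0^2$, and $\sup_{n,i}\|\varepsilon_i\|_{L^{r_1}}<\infty$ for some $\eta_1>0$. The set $\Lambda$ is compact and has $\lambda_0$ in its interior. Almost surely, $\bS(\lambda)$ is nonsingular for all $\lambda\in\Lambda$.
\end{as}

\begin{as}\label{as:2}
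For some $\eta_2>8/\eta_1$ and some $\delta_0,\delta_1>0$ with $4/\delta_0+2/\delta_1\le1$, both $\tn{\bW}_{\delta_0r_2}$ and $\tn{\bS_0^{-1}}_{\delta_1r_2}$ are bounded in $n$.
\end{as}

This is weaker than Assumption 2 of \citet{lz}, which imposes the second bound on the entrywise supremum of $|\bS^{-1}(\lambda)|$ over $\Lambda$.

\begin{as}\label{as:3}
For some $\eta_3\in(4/(2+\eta_1),\eta_2)$, we have $\sup_{n,i,j}\|x_{ij}\|_{L^{r_4}}<\infty$, where $r_4=(2+\eta_2)(2+\eta_3)/(\eta_2-\eta_3)$.
\end{as}

The exponent $r_4$ is the solution of $1/r_2+1/r_4=1/r_3$.

\begin{as}\label{as:4}
For a matrix $\SigS$ and a positive definite matrix $\US$,
\[
\frac1n\CF\Big\{\frac{\partial D_n(\bt_0)}{\partial\bt}\Big\}\toP\SigS,\qquad
\frac1n\EF\Big\{\frac{\partial^2D_n(\bt_0)}{\partial\bt\partial\bt^\top}\Big\}\toP\US .
\]
\end{as}

\citet{lz} split the first matrix into two parts and assume that these converge to $\bm V_{\mathrm S}$ and $\bm\Omega_{\mathrm S}$, with a positive definite sum. Their assumption implies ours, with $\SigS=\bm V_{\mathrm S}+\bm\Omega_{\mathrm S}$. The last assumption is their identification condition, with the columns reordered.

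\begin{as}\label{as:5}
For every $\lambda\in\Lambda\setminus\{\lambda_0\}$, the matrix
\[
\bm M_n(\lambda)=n^{-1}(\bG_0\bX\bb_0,\bX)^\top\bS(\lambda)\bS(\lambda)^\top(\bG_0\bX\bb_0,\bX)
\]
converges in probability to a nonsingular limit.
\end{as}

\begin{tm}\label{tm:main}
Under Assumptions \ref{as:1}--\ref{as:5}, $\hat\bt$ is well defined with probability tending to one, and
\[
\sqrt n(\hat\bt-\bt_0)=-\US^{-1}\frac1{\sqrt n}\frac{\partial D_n(\bt_0)}{\partial\bt}+o_\rP(1)\tod N\big(\bm 0,\US^{-1}\SigS\US^{-1}\big).
\]
\end{tm}

With $\SigS=\bm V_{\mathrm S}+\bm\Omega_{\mathrm S}$, this is Theorem 3 of \citet{lz}. The proof shows how the last two assumptions share the work. The Gram matrix $n^{-1}\bL(\lambda)^\top\bL(\lambda)$ is positive definite near $\lambda_0$ because of Assumption \ref{as:4}, and Assumption \ref{as:5} extends this to the rest of $\Lambda$.

\subsection{The Efficiency Improved Estimator}

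\citet{lz} also study the estimator $\check\bt=(\hat\lambda,\check\bb^\top,\check\sigma^2)^\top$, where
\[
\check\bb=(\bX^\top\bX)^{-1}\bX^\top\bS(\hat\lambda)\by,\qquad
\check\sigma^2=n^{-1}\|\bS(\hat\lambda)\by-\bX\check\bb\|^2 .
\]
Its limit law is a quick consequence of Theorem \ref{tm:main}. Write the Gaussian log-likelihood as
\[
\ell_n(\bt)=\log|\det\bS(\lambda)|-\tfrac n2\log(2\pi\sigma^2)-\|\bS(\lambda)\by-\bX\bb\|^2/(2\sigma^2),
\]
and put $\bm\psi_n=n^{-1/2}\big(-\partial D_n(\bt_0)/\partial\bt^\top,\ \partial\ell_n(\bt_0)/\partial\bt^\top\big)^\top$.

\begin{asp}
We have $\CF(\bm\psi_n)\toP\bm\Sigma_*$ and $-n^{-1}\EF\{\partial^2\ell_n(\bt_0)/\partial\bt\partial\bt^\top\}\toP\VM$, where $\VM$ is positive definite.
\end{asp}

In the notation of \citet{lz}, $\bm\Sigma_*=\bm V+\bm\Omega$, and we read their block $\VM$ as the limiting Gaussian information matrix. Write the last $p+1$ rows of $\VM$ as $(\bm V_{21},\bm V_{22})$, where $\bm V_{21}$ is a single column, and set
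\[
\bm\Xi=\begin{pmatrix}(1,\bm 0^\top)\US^{-1}&\bm 0^\top\\
-\bm V_{22}^{-1}\bm V_{21}(1,\bm 0^\top)\US^{-1}&\bm V_{22}^{-1}(\bm 0,\bm I_{p+1})\end{pmatrix}.
\]

\begin{tm}\label{tm:imp}
Under Assumptions \ref{as:1}--\ref{as:5} and 4$\,'$, $\sqrt n(\check\bt-\bt_0)\tod N(\bm 0,\bm\Xi\bm\Sigma_*\bm\Xi^\top)$.
\end{tm}

\section{Conclusion}

The limit theory of quasi-score matching with random $\bW$ and $\bX$ comes down to two facts. Terms of a linear-quadratic form with disjoint indices are conditionally independent, and $\bu(\bt)-\bu_0$ factors exactly through $\bt-\bt_0$. The second fact uses that $\sigma^2\bu(\bt)$ is a polynomial in $(\lambda,\bb)$. It may therefore be useful for other spatial models with polynomial filters, which we have not examined.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

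Below, $C$ denotes a finite constant that does not depend on $n$, and $\ri=\sqrt{-1}$.

\section{Proofs of Theorems \ref{tm:lln} and \ref{tm:clt}}

A fixed linear combination of the coordinates of $\bm s_n$ satisfies the same conditions as $\bm s_n$. Working coordinatewise for Theorem \ref{tm:lln}, and using the Cram\'er--Wold device for Theorem \ref{tm:clt}, we may take $d=1$ and $s_n=\sum_{i,j}a_{ij}\varepsilon_i\varepsilon_j+\sum_ib_i\varepsilon_i$. Then
\[
T=n^{-1/2}(s_n-\EF s_n)=\sum_JZ_J,
\]
where $J$ runs over the subsets of $\{1,\dots,n\}$ with one or two elements, and
\[
Z_{\{i\}}=n^{-1/2}\{a_{ii}(\varepsilon_i^2-\EF\varepsilon_i^2)+b_i\varepsilon_i\},\qquad
Z_{\{i,j\}}=2n^{-1/2}a_{ij}\varepsilon_i\varepsilon_j\quad(i\ne j).
\]
Each $Z_J$ has conditional mean zero. Write $J\sim K$ if $J\cap K\neq\emptyset$; sums over $J\sim K$ are over ordered pairs.

Let $q\ge2$ be such that both left-hand sides in \eqref{eq:exp} are at most $1/q$. By H\"older's inequality and (C4),
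\[
m_i=\sum_{J\ni i}\|Z_J\|_{L^q}\le Cn^{-1/2}(1+\|b_i\|_{L^{r_3}}).
\]
Since $\sum_i\|b_i\|_{L^{r_3}}^{r_3}\le Cn$ and $r_3>2$, it follows that
\begin{equation}\label{eq:two}
\Gamma=\sum_{J\sim K}\|Z_J\|_{L^q}\|Z_K\|_{L^q}\le\sum_im_i^2\le C,\qquad
m=\max_im_i\le Cn^{1/r_3-1/2}\to0 .
\end{equation}
Terms with disjoint index sets are conditionally independent. Hence
\begin{equation}\label{eq:var}
v_n=\EF T^2=\sum_{J\sim K}\EF(Z_JZ_K),\qquad \|v_n\|_{L^{q/2}}\le\Gamma\le C.
\end{equation}

\begin{proof}[Proof of Theorem \ref{tm:lln}]
Taking $q=2$ in \eqref{eq:var} gives $\E T^2\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:clt}]
By (C5) we can take $q=2+\alpha$ with $0<\alpha\le1$. By hypothesis $v_n$ converges in probability to a constant $v$. It is uniformly integrable by \eqref{eq:var}, so $\E|v_n-v|\to0$.

For a set $I$ of indices, let $T_I$ be the sum of those $Z_K$ for which $K$ meets $I$. Then $\|T_I\|_{L^q}\le|I|m$, and $T-T_I$ is conditionally independent of $(\varepsilon_i)_{i\in I}$. For real $t$,
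\begin{align}
\E\{(T-\ri tv_n)\re^{\ri tT}\}
&=\sum_J\E\big\{Z_J\,\re^{\ri tT}(1-\re^{-\ri tT_J}-\ri tT_J)\big\}\nonumber\\
&\quad+\ri t\sum_{J\sim K}\E\big[\{Z_JZ_K-\EF(Z_JZ_K)\}\,\re^{\ri tT}(1-\re^{-\ri tT_{J\cup K}})\big].\label{eq:stein}
\end{align}
Indeed, the terms containing $\re^{\ri t(T-T_J)}$ or $\re^{\ri t(T-T_{J\cup K})}$ vanish by conditional independence. The others add up to the left-hand side, by \eqref{eq:var} and $\sum_JZ_JT_J=\sum_{J\sim K}Z_JZ_K$.

For real $x$ we have $|1-\re^{-\ri x}-\ri x|\le2|x|^{1+\alpha}$ and $|1-\re^{-\ri x}|\le2|x|^\alpha$. By H\"older's inequality, the first line on the right of \eqref{eq:stein} has modulus at most
\[
2|t|^{1+\alpha}\sum_J\|Z_J\|_{L^q}\|T_J\|_{L^q}^{1+\alpha}\le2|t|^{1+\alpha}(2m)^\alpha\Gamma,
\]
and the second has modulus at most
\[
4|t|^{1+\alpha}\sum_{J\sim K}\|Z_J\|_{L^q}\|Z_K\|_{L^q}\|T_{J\cup K}\|_{L^q}^{\alpha}\le4|t|^{1+\alpha}(3m)^\alpha\Gamma .
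\]
Thus $\varphi_n(t)=\E\re^{\ri tT}$ satisfies
\[
|\varphi_n'(t)+vt\varphi_n(t)|\le6|t|^{1+\alpha}(3m)^\alpha\Gamma+|t|\,\E|v_n-v| .
\]
By \eqref{eq:two}, the derivative of $\re^{vt^2/2}\varphi_n(t)$ tends to zero uniformly on bounded intervals. Since $\varphi_n(0)=1$, we obtain $\varphi_n(t)\to\re^{-vt^2/2}$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Technical Lemmas}

Consider the products $\bP$, including the empty product $\bm I_n$, of at most two factors from $\{\bW,\bW^\top\}$ and at most one factor $\bS_0^{-1}$. Call a random $n$-vector \emph{admissible} if it is a fixed linear combination of vectors $\bP\be$ and columns of matrices $\bP\bX$.

\begin{lm}\label{lm:mom}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $\bz$ and $\bz'$ be admissible. Then $\E\|\bz\|^2\le Cn$. Moreover, $\bz^\top\bz'$ is the sum of an $\F$-measurable variable and a linear-quadratic form satisfying (C1)--(C5).
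\end{lm}

\begin{proof}
If $1/s_1+1/s_2\le1/s\le1$, the inequalities of Minkowski and H\"older give, for any random matrices $\bG,\bG'$ and random vector $\bm\xi$,
\[
\tn{\bG\bG'}_s\le\tn{\bG}_{s_1}\tn{\bG'}_{s_2},\qquad
\max_i\|(\bG\bm\xi)_i\|_{L^s}\le\tn{\bG}_{s_1}\max_i\|\xi_i\|_{L^{s_2}} .
\]
Also, $\tn{\cdot}_s$ is invariant under transposition. Since $2/\delta_0+1/\delta_1\le1/2$, each of the products satisfies $\tn{\bP}_{2r_2}\le C$. So $\tn{\bP^\top\bP'}_{r_2}\le C$ for any two of them, and the entries of $\bP^\top\bP'\bX$ are bounded in $L^{r_3}$. Expanding $\bz^\top\bz'$ and symmetrizing its quadratic part proves the second claim. For the first, the entries of $\bP\be$ and $\bP\bX$ are bounded in $L^2$, because $1/r_2+1/r_1$ and $1/r_2+1/r_4$ are below $1/2$.
\end{proof}

Define the $(p+2)\times(p+2)$ matrices
\[
\bH_n(\lambda)=n^{-1}\bL(\lambda)^\top\bL(\lambda),\qquad \bD_n(\lambda)=\bH_n(\lambda)-\EF\bH_n(\lambda).
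\]
By \eqref{eq:aff} they are polynomials of degree at most two in $\lambda$, and we take conditional expectations coefficient by coefficient. Since $\bW\by=\bW\bS_0^{-1}(\bX\bb_0+\be)$, the columns of $\bL(\lambda_0)$ and $\bm R$ are admissible. Lemma \ref{lm:mom} and Theorem \ref{tm:lln} therefore show that
\begin{equation}\label{eq:coef}
\text{the coefficients of $\bH_n$ are $O_\rP(1)$, and those of $\bD_n$ are $O_\rP(n^{-1/2})$.}
\end{equation}
In particular, $\sup_{\lambda\in\Lambda}\|\bD_n(\lambda)\|=O_\rP(n^{-1/2})$.

The next lemma is the key identity. The first step of its proof plays the role of the integration by parts in \citet{hyv05}.

\begin{lm}\label{lm:id}
Under Assumptions \ref{as:1}--\ref{as:3}, almost surely, for all $\bt\in\Theta$ and with $\bh=\bh(\bt)$,
\begin{equation}\label{eq:id}
n^{-1}\{D_n(\bt)-D_n(\bt_0)\}=\tfrac12\bh^\top\bH_n(\lambda)\bh-\bh^\top\bD_n(\lambda)\bm e .
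\end{equation}
Consequently,
\begin{equation}\label{eq:der}
\frac1n\frac{\partial D_n(\bt_0)}{\partial\bt}=-\frac{\bD_n(\lambda_0)\bm e}{\sigma_0^2},\qquad
\frac1n\EF\Big\{\frac{\partial^2D_n(\bt_0)}{\partial\bt\partial\bt^\top}\Big\}=\frac{\EF\bH_n(\lambda_0)}{\sigma_0^4}.
\end{equation}
\end{lm}

\begin{proof}
Write $\bS=\bS(\lambda)$ and $\bu=\bu(\bt)$. Up to an $\F$-measurable vector, $\bu$ equals $\sigma^{-2}\bS^\top\bS\bS_0^{-1}\be$. As $\EF\be=\bm 0$ and $\EF(\be\be^\top)=\sigma_0^2\bm I_n$,
\[
\EF(\bu_0^\top\bu)=\sigma^{-2}\tr(\bS_0\bS^\top\bS\bS_0^{-1})=\sigma^{-2}\tr(\bS^\top\bS).
\]
Thus $D_n(\bt)=\frac12\|\bu\|^2-\EF(\bu_0^\top\bu)$, and
\[
D_n(\bt)-D_n(\bt_0)=\tfrac12\|\bu-\bu_0\|^2+(\bu-\bu_0)^\top\bu_0-\EF\{(\bu-\bu_0)^\top\bu_0\}.
\]
Substituting $\bu-\bu_0=-\bL(\lambda)\bh$ and $\bu_0=\bL(\lambda)\bm e$ gives \eqref{eq:id}. Both sides are continuous in $\bt$, so one null set serves for all $\bt$.

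At $\bt_0$, the map $\bh$ vanishes and has Jacobian $\sigma_0^{-2}\bm I_{p+2}$. This gives the gradient in \eqref{eq:der}. It also shows that the first term on the right of \eqref{eq:id} has Hessian $\sigma_0^{-4}\bH_n(\lambda_0)$ at $\bt_0$. The Hessian of the second term is a nonrandom linear function of the coefficients of $\bD_n$, so its conditional mean is zero.
\end{proof}

\begin{lm}\label{lm:pd}
Let Assumptions \ref{as:1}--\ref{as:5} hold, and let $\kappa_n$ be the minimum over $\lambda\in\Lambda$ of the smallest eigenvalue of $\bH_n(\lambda)$. For every $\tau>0$ there is $\kappa>0$ such that $\liminf_n\rP(\kappa_n\ge\kappa)\ge1-\tau$.
\end{lm}

\begin{proof}
By \eqref{eq:coef}, it suffices to prove this with $\EF\bH_n$ in place of $\bH_n$. For $\bh\in\mathbb R^{p+2}$, let $\bh_1$ consist of its first $p+1$ coordinates, and put
\[
N_\lambda(\bh)=\{n^{-1}\EF\|\bL(\lambda)\bh\|^2\}^{1/2},\qquad \rho_n=\{n^{-1}\EF\|\bm R\|^2\}^{1/2}.
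\]
By \eqref{eq:L}, $\EF\bL(\lambda)=\bS(\lambda)^\top(\bG_0\bX\bb_0,\bX,\bm 0)$. Jensen's inequality, and Minkowski's inequality applied to \eqref{eq:aff}, give almost surely for all $\lambda$ and $\bh$
\begin{equation}\label{eq:ineq}
N_\lambda(\bh)^2\ge\bh_1^\top\bm M_n(\lambda)\bh_1,\qquad
N_{\lambda_0}(\bh)\le N_\lambda(\bh)+\rho_n|\lambda-\lambda_0|\,\|\bh_1\| .
\end{equation}
We use three facts.

(i) By \eqref{eq:der} and Assumption \ref{as:4}, there is $c>0$ such that, with probability tending to one, $N_{\lambda_0}(\bh)\ge c\|\bh\|$ for all $\bh$.

(ii) By Lemma \ref{lm:mom}, $\E\rho_n^2\le C$. So there is $\rho>0$ with $\rP(\rho_n\le\rho)\ge1-\tau$ for all $n$.

(iii) The quadratic polynomial $\bm M_n$ converges in probability at three distinct points, so its coefficients converge. It therefore converges uniformly on $\Lambda$ to a continuous limit. By Assumption \ref{as:5}, this limit is positive definite on the compact set $\Lambda'=\{\lambda\in\Lambda:|\lambda-\lambda_0|\ge c/(2\rho)\}$. By \eqref{eq:ineq}, there is $c'>0$ such that, with probability tending to one, $N_\lambda(\bh)\ge c'\|\bh_1\|$ for all $\lambda\in\Lambda'$ and all $\bh$.

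On the intersection of these three events, the last term of \eqref{eq:ineq} is at most $c\|\bh\|/2$ if $\lambda\in\Lambda\setminus\Lambda'$, and at most $\rho\,\mathrm{diam}(\Lambda)N_\lambda(\bh)/c'$ if $\lambda\in\Lambda'$. In both cases,
\[
\{1+\rho\,\mathrm{diam}(\Lambda)/c'\}\,N_\lambda(\bh)\ge c\|\bh\|/2 .
\]
Since $N_\lambda(\bh)^2=\bh^\top\{\EF\bH_n(\lambda)\}\bh$, this proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{tm:main}}

\emph{Existence.} By Lemma \ref{lm:pd}, $\rP(\kappa_n>0)\to1$. On this event $\bL(\lambda)$ has full column rank for every $\lambda\in\Lambda$, and so does its submatrix $\bS(\lambda)^\top\bX$. Moreover, $\bu(\bt)$ never vanishes. Otherwise \eqref{eq:fact} would give $\bh(\bt)=\bm e$, whereas the last coordinate of $\bh(\bt)$ is $1-\sigma_0^2/\sigma^2<1$. Hence the functions in \eqref{eq:conc} are well defined and continuous on the compact set $\Lambda$, with $\hat\sigma^2(\lambda)>0$, and $\hat\bt$ exists.

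\medskip\noindent
\emph{Rate.} Since $D_n(\hat\bt)\le D_n(\bt_0)$, identity \eqref{eq:id} gives
\[
\kappa_n\|\bh(\hat\bt)\|\le2\sup_{\lambda\in\Lambda}\|\bD_n(\lambda)\| .
\]
By \eqref{eq:coef} and Lemma \ref{lm:pd}, $\bh(\hat\bt)=O_\rP(n^{-1/2})$. Its last coordinate is $1-\sigma_0^2/\hat\sigma^2$, so $\hat\sigma^2\toP\sigma_0^2$. Therefore $\hat\bt-\bt_0=\hat\sigma^2\bh(\hat\bt)=O_\rP(n^{-1/2})$.

\medskip\noindent
\emph{Limit law.} Put
\[
\bm g_n=-n^{-1/2}\,\partial D_n(\bt_0)/\partial\bt=\sqrt n\,\sigma_0^{-2}\bD_n(\lambda_0)\bm e .
\]
By Lemma \ref{lm:mom}, Assumption \ref{as:4} and Theorem \ref{tm:clt}, $\bm g_n\tod N(\bm 0,\SigS)$.

We finish with a standard comparison, as in the proof of Theorem 5.23 of \citet{vdv}. Let $\bg_n=O_\rP(1)$ be any random sequence, and let $\bt_n=\bt_0+n^{-1/2}\bg_n$ have first coordinate $\lambda_n$. Since $\bt_0$ is an interior point, $\bt_n\in\Theta$ with probability tending to one. We have $\sqrt n\,\bh(\bt_n)=\sigma_0^{-2}\bg_n+o_\rP(1)$. By \eqref{eq:coef}, \eqref{eq:der} and Assumption \ref{as:4},
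\[
\bH_n(\lambda_n)=\sigma_0^4\US+o_\rP(1),\qquad \sqrt n\,\bD_n(\lambda_n)\bm e=\sigma_0^2\bm g_n+o_\rP(1).
\]
So \eqref{eq:id} becomes
\[
D_n(\bt_n)-D_n(\bt_0)=\tfrac12\bg_n^\top\US\bg_n-\bg_n^\top\bm g_n+o_\rP(1).
\]
Apply this to $\hat\bg=\sqrt n(\hat\bt-\bt_0)$ and to $\bg^*=\US^{-1}\bm g_n$, and subtract. With probability tending to one,
\[
0\ge D_n(\hat\bt)-D_n(\bt_0+n^{-1/2}\bg^*)=\tfrac12(\hat\bg-\bg^*)^\top\US(\hat\bg-\bg^*)+o_\rP(1).
\]
As $\US$ is positive definite, $\hat\bg=\US^{-1}\bm g_n+o_\rP(1)$. Slutsky's lemma completes the proof. \qed

\section{Proof of Theorem \ref{tm:imp}}

The vector $\partial\ell_n(\bt_0)/\partial\bt$ equals $\sigma_0^{-2}\big(\bW\by,\bX,\be/(2\sigma_0^2)\big)^\top\be$ minus its conditional mean. All the columns involved are admissible. By Lemma \ref{lm:mom}, \eqref{eq:der} and Theorem \ref{tm:clt}, $\bm\psi_n\tod N(\bm 0,\bm\Sigma_*)$. Differentiating $\ell_n$ twice shows that $(\bm V_{21},\bm V_{22})$ is the limit in probability of
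\[
\frac1{n\sigma_0^2}\begin{pmatrix}\EF(\bX^\top\bW\by)&\bX^\top\bX&\bm 0\\ \sigma_0^{-2}\EF(\be^\top\bW\by)&\bm 0^\top&n/(2\sigma_0^2)\end{pmatrix}.
\]
By Lemma \ref{lm:mom} and Theorem \ref{tm:lln}, the limit is unchanged if the two symbols $\EF$ are removed.

The normal equations for $\check\bb$ read
\[
(\hat\lambda-\lambda_0)\bX^\top\bW\by+\bX^\top\bX(\check\bb-\bb_0)=\bX^\top\be .
\]
Since $n^{-1}\bX^\top\bX$ has a positive definite limit and $\bX^\top\be=O_\rP(n^{1/2})$, Theorem \ref{tm:main} gives $\check\bb-\bb_0=O_\rP(n^{-1/2})$. Expanding $n\check\sigma^2=\|\be-(\hat\lambda-\lambda_0)\bW\by-\bX(\check\bb-\bb_0)\|^2$ then gives
\[
2(\hat\lambda-\lambda_0)\be^\top\bW\by+n(\check\sigma^2-\sigma_0^2)=\be^\top\be-n\sigma_0^2+O_\rP(1).
\]
Divide the last two displays by $\sigma_0^2\sqrt n$ and $2\sigma_0^4\sqrt n$, respectively. Together they say that
\[
(\bm V_{21},\bm V_{22})\sqrt n(\check\bt-\bt_0)=(\bm 0,\bm I_{p+1})\,n^{-1/2}\,\partial\ell_n(\bt_0)/\partial\bt+o_\rP(1).
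\]
Inserting the expansion of $\hat\lambda$ from Theorem \ref{tm:main} yields $\sqrt n(\check\bt-\bt_0)=\bm\Xi\bm\psi_n+o_\rP(1)$, and the result follows. \qed

\end{document}
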